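\documentclass[12pt]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\thetaup}{\overline{\theta}_L}
\newcommand{\xeup}{\overline{x}_{\E}}
\newcommand{\xnlow}{\underline{x}_{\N}}

\begin{document}

\title{How Much Noise Does a Leader Need? A Short Proof of the
Kyriazis--Lou Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the coordination game of Kyriazis and Lou, a leader who knows the state
moves before $n\ge2$ followers who observe it with Gaussian noise. Their main
theorem describes the rationalizable sets and shows that rationalizable play is
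unique exactly when the noise exceeds a critical level. We give a short,
self-contained proof. When followers attribute a threshold strategy to the
leader, as they do in the original analysis, the proof yields a formula for the
critical level. It also shows that no follower can then rationalize effort
after the leader has withheld hers. When followers may attribute any strategy
to the leader, we show that the theorem keeps its form but the critical level
is strictly higher.
\end{abstract}

\section{Introduction}

When an informed leader exerts effort, her followers learn that effort is
worthwhile. Each of them may still hold back because he expects others to do
so. \citet[Proposition 1]{KL23} determine when this can happen in a game with
linear payoffs, a flat prior and Gaussian signals. The rationalizable sets are
described by three bounds. They reduce to a single, efficient profile if and
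only if the followers' noise $\sigma$ exceeds a critical level
$\widehat\sigma$.

The original proof first establishes the monotonicity and limits of truncated
Gaussian means and payoffs, using the bounds of \citet{Sampford} on the
derivative of $\phi/\Phi$. It then studies how a curve that depends on $\sigma$
meets the diagonal. This takes two cases in $\sigma$, the convexity of
$\phi/\Phi$, a tangency argument for positive signals and a further inequality
for negative ones.

Our proof needs none of these steps. If states and signals are measured in
units of $\sigma$, beliefs no longer depend on $\sigma$ and payoffs are affine
in it. The condition for a cutoff $c$ to sustain shirking can then be solved
for $\sigma$. It reads
\[
\sigma\le\frac{n-1}{n}\,H(c),\qquad\text{where}\quad
H(c)=\frac{\Phi(c)^2}{2\,[c\Phi(c)+\phi(c)]}.
\]
The function $H$ has no parameters and vanishes at $\pm\infty$, so
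$\widehat\sigma=\frac{n-1}{n}\max H$. The shape of $H$ is irrelevant. The rest
of the proof uses only the signs of expected payoffs, which lets us avoid
normalizing posteriors.

Kyriazis and Lou compute their bounds for followers who believe that the leader
uses a threshold strategy. Proposition \ref{main} and the formula above concern
that setting. Their definition of rationalizability does not mention this
restriction, so we also treat the game without it. Proposition \ref{ext} shows
that the form of the rationalizable sets and the existence of a critical level
are unaffected, but that the level strictly rises. The restriction is therefore
needed for their particular bounds.

\subsection{Related Literature}

The closest work is \citet{KL23} and its earlier draft \citep{KL22}, which
characterizes $\widehat\sigma$ by a pair of tangency equations. We know of no
other proof. The model, the theorem and the recursion \eqref{rec} are theirs,
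and our identity \eqref{diag} is a rescaled form of their expression for the
marginal follower's payoff. What we add is the use of that identity to isolate
$\sigma$, the fact that one of their three bounds is always infinite, and the
analysis without threshold conjectures.

Our tools are standard. Iterated deletion is tied to an extremal fixed point as
in \citet{MR} and \citet{VZV}. Lemma \ref{sign}(a) is the simplest case of the
variation-diminishing property \citep{Karlin,Athey}. Rescaling by the noise is
a familiar device in global games; see, for example, \citet{FMP}. The integral
behind \eqref{diag} is a rank belief in the sense of \citet{MSY} and
\citet{MY}. We prove what we use from these sources.

\subsection{Organization of the Paper}

Section 2 recalls the game, and Section 3 states the theorem and two lemmas.
Section 4 drops threshold conjectures, and Section 5 concludes. Appendix A
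proves the results of Section 3, and Appendix B proves the extension.

\section{The Model}

A leader (she) and $n\ge2$ followers (he) each choose effort, $\E$, or no
effort, $\N$. Action $\N$ pays zero. Action $\E$ pays $\theta+A-1$, where
$\theta\in\RR$ is the state and $A$ is the fraction of the other $n$ players
who choose $\E$. An indifferent player chooses $\N$.

The leader knows $\theta$ and moves first. The followers see her action $h$ and
then move simultaneously. They have a flat prior on $\RR$, and follower $j$
privately observes $x_j=\theta+\sigma\varepsilon_j$. Here $\sigma>0$ (denoted
$\sigma_F$ by Kyriazis and Lou), and the $\varepsilon_j$ are independent
standard Gaussian variables with density $\phi$ and distribution function
$\Phi$. A follower's strategy $s$ specifies an action $s(h)$ for each $h$. He
\emph{imitates} after $h$ if $s(h)=h$.

\section{Analysis and Main Results}

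\subsection{Rationalizable Behavior}

The solution concept is $\Delta$-rationalizability \citep{BS}, in the version
used by Kyriazis and Lou. Every player believes that, given $\theta$ and $h$,
the signals of others are independent $N(\theta,\sigma^2)$ variables. Beliefs
about the followers' strategies are unrestricted. A follower derives his belief
about $\theta$ by Bayes' rule from his signal, from $h$, and from a
\emph{conjecture} $p(\theta)$, the probability that the leader chooses $\E$ in
state $\theta$. Throughout Section 3, conjectures are \emph{threshold
conjectures}: $p$ is the indicator of an interval $(z,\infty)$.

\begin{definition}\label{def}
All pairs $(\theta,h)$ of the leader and $(x,s)$ of a follower survive round
$0$. A pair that survived round $k-1$ survives round $k$ if it passes the
following test.
\begin{enumerate}
\item[(i)] For $(\theta,h)$: the action $h$ is a best response to a belief
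concentrated on follower pairs that survived round $k-1$.
\item[(ii)] For $(x,s)$: for each $h$, the action $s(h)$ is a best response to
a belief that is concentrated on follower pairs that survived round $k-1$, and
whose conjecture uses only leader pairs that survive round
$k$.\footnote{With threshold conjectures, one may equally impose the last
requirement only on the posterior after $h$. The proof of Lemma \ref{rounds} is
the same.}
\end{enumerate}
A pair is \emph{$\Delta$-rationalizable} if it survives every round.
\end{definition}

We write $t=\theta/\sigma$ for the state, $y=x/\sigma$ for a signal, and
$b=(n-1)/n$. Thresholds are measured in the same units. To use the cutoff
$c\in[-\infty,\infty]$ is to choose $\E$ exactly when $y>c$. In state $t$, a
follower who does so chooses $\N$ with probability $\Phi(c-t)$.

\subsubsection*{Follower Problem}

If the other followers use the cutoff $c$, effort in state $t$ pays
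\[
u_c(t)=\sigma t-b\,\Phi(c-t)
\]
after $\E$, and $u_c(t)-1/n$ after $\N$. Define
\[
P(y,c)=\int_0^\infty u_c(t)\phi(y-t)\dd t,\qquad
Q(y,d,z)=\int_{-\infty}^z\Big[u_d(t)-\frac1n\Big]\phi(y-t)\dd t.
\]
Up to positive factors, $P$ is the expected payoff to effort after $\E$ when
the leader's threshold is $0$, and $Q$ is the one after $\N$ when her threshold
is $z$. Both are continuous by dominated convergence, and both decrease in the
cutoff of the other followers.

\begin{lemma}\label{sign}
Let $g$ be measurable and of at most linear growth.
\begin{enumerate}
\item[(a)] If $g\le0$ to the left of some $r\in\RR$ and $g\ge0$ to its right,
there is $a\in[-\infty,\infty]$ such that $\int g(t)\phi(y-t)\dd t\le0$ if and
only if $y\le a$.
\item[(b)] If $g$ is increasing, then $\int_z^\infty g(t)\phi(y-t)\dd t\le0$
remains true when $z$ is lowered, and $\int_{-\infty}^z g(t)\phi(y-t)\dd t>0$
remains true when $z$ is raised, even to $\infty$.
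\end{enumerate}
\end{lemma}

\subsubsection*{Leader Problem}

If the followers use the cutoff $c$ after $\E$, the leader's effort pays
\[
v_c(t)=\sigma t-\Phi(c-t).
\]
This is strictly increasing in $t$. Its zero $\ell(c)$ lies in $[0,1/\sigma]$
and increases with $c$.

\subsection{Main Results}

Start from $c_0=\infty$ and $d_0=-\infty$. By Lemma \ref{sign}(a), we may define
$\ell_k$, $c_k$ and $d_k$ for $k\ge1$ by
\begin{equation}\label{rec}
\begin{gathered}
\ell_k=\ell(c_{k-1}),\qquad y\le c_k\iff P(y,c_{k-1})\le0,\\
y>d_k\iff Q(y,d_{k-1},\ell_k)>0.
\end{gathered}
\end{equation}
Multiplied by $\sigma$, these are the bounds $\thetaup^k$, $\xeup^k$ and
$\xnlow^k$ of Kyriazis and Lou.

\begin{lemma}\label{rounds}
The sequences $(\ell_k)$ and $(c_k)$ are nonincreasing, and $(d_k)$ is
nondecreasing. With threshold conjectures, the choices that survive round
$k\ge1$ are as follows.
\begin{enumerate}
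\item[(a)] The leader may choose $\E$ if and only if $t>0$, and $\N$ if and
only if $t\le\ell_k$.
\item[(b)] A follower may always imitate. He may choose $\N$ after $\E$ if and
only if $y\le c_k$, and $\E$ after $\N$ if and only if $y>d_k$.
\end{enumerate}
\end{lemma}

Denote the limits by $\ell_\infty$, $c_\infty$ and $d_\infty$, and put
$(\thetaup,\xeup,\xnlow)=\sigma\,(\ell_\infty,c_\infty,d_\infty)$. Recall the
function $H$ from the introduction.

\begin{proposition}\label{main}
Let $n\ge2$ and $\sigma>0$, and let followers hold threshold conjectures.
\begin{enumerate}
\item[(i)] The leader pairs that are not $\Delta$-rationalizable are exactly
$(\theta,\E)$ with $\theta\le0$ and $(\theta,\N)$ with $\theta>\thetaup$. The
follower pairs $(x,s)$ that are not $\Delta$-rationalizable are exactly those
with $s(\E)=\N$ and $x>\xeup$, and those with $s(\N)=\E$ and $x<\xnlow$.
\item[(ii)] The function $H$ attains a maximum $\kappa>0$. The
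$\Delta$-rationalizable profile is unique if and only if
\[
\sigma>\widehat\sigma:=\frac{n-1}{n}\,\kappa,
\]
and in that case $(\thetaup,\xeup,\xnlow)=(0,-\infty,\infty)$.
\item[(iii)] For every $\sigma$, with the convention $\max\emptyset=-\infty$,
\[
\xeup=\sigma\max\{c:bH(c)\ge\sigma\},\qquad
\thetaup=\Phi\Big(\frac{\xeup-\thetaup}{\sigma}\Big),\qquad \xnlow=\infty.
\]
\end{enumerate}
\end{proposition}

Parts (i) and (ii) are Proposition 1 of \citet{KL23}, with the critical level
made explicit. Numerically $\kappa\approx0.343$, which agrees with the value
$\widehat\sigma\approx0.17$ reported for $n=2$ in \citet{KL22}.

\subsection{Discussion}

Kyriazis and Lou interpret their result as a contest between signaling and
miscoordination. Identity \eqref{diag} separates the two: the marginal
follower's payoff has the sign of $\sigma-bH(c)$. The first term comes from
knowing that the state is positive, and the second from the followers with
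lower signals. Only the first grows with the noise.

They also allow for the possibility that well-informed followers exert effort
after the leader has not. By part (iii), this is never rationalizable under
threshold conjectures. A leader who chooses $\N$ reveals that $\theta\le1/2$,
while the marginal follower expects to lose more than $1/2$ from the inaction
of others.

\section{Extension: Arbitrary Conjectures about the Leader}

Now allow every measurable conjecture $p:\RR\to[0,1]$ in Definition \ref{def},
and keep everything else. In round $k$, both actions are open to leader types
in $(0,\ell_k]$. A pessimistic follower may believe that these types exert
effort only in the states where following them is unprofitable. Such a
conjecture is in general not a threshold, and it sustains shirking at higher
levels of noise.

\begin{proposition}\label{ext}
Let $n\ge2$, and let followers hold arbitrary conjectures. For every
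$\sigma>0$, the $\Delta$-rationalizable sets have the form in Proposition
\ref{main}(i) for some bounds $(\thetaup,\xeup,\xnlow)$. There is a number
$\widetilde\sigma$, with
\[
\frac{n-1}{n}\,\kappa<\widetilde\sigma\le\kappa,
\]
such that the $\Delta$-rationalizable profile is unique if and only if
$\sigma>\widetilde\sigma$. In that case the bounds are $(0,-\infty,\infty)$.
\end{proposition}

\section{Conclusion}

In units of the noise, raising $\sigma$ leaves information unchanged and makes
effort more valuable in every state in which the leader might exert it. This is
why there is a single critical level under either class of conjectures. The two
levels differ, but by at most $\kappa/n$. The argument relies on the leader's
effort proving that $\theta>0$, and we make no claim about the variant in which
her own information is noisy.

\section*{Appendix A: Proofs}

\subsection*{Proof of Lemma \ref{sign}}

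(a) The ratio $\phi(y-t)/\phi(y-r)=e^{y(t-r)+(r^2-t^2)/2}$ increases in $y$ for
$t>r$ and decreases in $y$ for $t<r$. Hence the integral divided by $\phi(y-r)$
is nondecreasing in $y$. It is also continuous.

(b) The first inequality forces $g(z)\le0$, so $g\le0$ below $z$. The second
forces $g(z)>0$, so $g>0$ above $z$. \qed

\subsection*{Proof of Lemma \ref{rounds}}

Lowering $c$ raises $P$ and lowers $\ell(c)$. Raising $d$ or, by Lemma
\ref{sign}(b), lowering $z$ can only shrink $\{y:Q(y,d,z)>0\}$. Since
$c_1\le c_0$ and $d_1\ge d_0$, the sequences are monotone by induction. The
sets in (a) and (b) thus shrink with $k$, and it suffices to find the choices
that pass the test of round $k$.

Statement (b) holds for round $0$; assume it for round $k-1$. The leader's
payoff to effort lies between $v_{c_{k-1}}(t)$ and $\sigma t$, and admissible
beliefs attain both values. This gives (a), so the admissible thresholds in
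round $k$ are $z\in[0,\ell_k]$.

A follower who believes that $z=0$ and that all others imitate will imitate
too, since effort then pays $\sigma t>0$ after $\E$ and $\sigma t-1<0$ after
$\N$. Not imitating is easiest to justify when the others also fail to imitate
whenever they may. Thus $\N$ after $\E$ passes if and only if
$\int_z^\infty u_{c_{k-1}}(t)\phi(y-t)\dd t\le0$ for some admissible $z$.
Likewise, $\E$ after $\N$ passes if and only if $Q(y,d_{k-1},z)>0$ for some
admissible $z$. By Lemma \ref{sign}(b), we may take $z=0$ in the first case and
$z=\ell_k$ in the second. This gives (b). \qed

\subsection*{Proof of Proposition \ref{main}}

\noindent\underline{Step 1: the marginal follower.}
Let
\[
m(c)=\int_0^\infty t\,\phi(c-t)\dd t=c\Phi(c)+\phi(c)
=\int_{-\infty}^c\Phi(s)\dd s.
\]
Then $m(c)>0$, and $m(c)\ge\int_\RR t\,\phi(c-t)\dd t=c$. Because
$\int_{-\infty}^c\phi\,\Phi=\Phi(c)^2/2$,
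\begin{equation}\label{diag}
P(c,c)=\sigma m(c)-\frac b2\,\Phi(c)^2=m(c)\,[\sigma-bH(c)].
\end{equation}
Now $H(c)=\int_{-\infty}^c\phi\,\Phi\big/\int_{-\infty}^c\Phi$ is a weighted
average of $\phi$ over $(-\infty,c]$, so $H(c)\le\phi(c)$ for $c\le0$. Also
$H(c)\le1/(2c)$ for $c>0$. The positive continuous function $H$ therefore
vanishes at $\pm\infty$ and attains a maximum $\kappa$. Hence the set
\[
C=\{c\in\RR:P(c,c)\le0\}=\{c\in\RR:bH(c)\ge\sigma\}
\]
is empty if and only if $\sigma>b\kappa$.

\medskip
\noindent\underline{Step 2: $c_\infty=\max C$.}
Since $P(y,\infty)\ge\sigma y-1$, we have $c_\infty\le c_1<\infty$. If $c\in C$
and $c\le c_{k-1}$, then $P(c,c_{k-1})\le P(c,c)\le0$, so $c\le c_k$. By
induction, $c_\infty$ is an upper bound of $C$. If $c_\infty$ is finite, then
$P(c_\infty,c_{k-1})\le0$ for every $k$, so $c_\infty\in C$ by continuity.

\medskip
\noindent\underline{Step 3: $d_\infty=\infty$.}
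Passing to the limit in $v_{c_{k-1}}(\ell_k)=0$ gives
\begin{equation}\label{lead}
\sigma\ell_\infty=\Phi(c_\infty-\ell_\infty).
\end{equation}
We claim that $\sigma\ell_\infty\le1/2$. Otherwise \eqref{lead} gives
$c_\infty>\ell_\infty>1/(2\sigma)$. Then $H(c_\infty)\le1/(2c_\infty)<\sigma$,
contrary to $c_\infty\in C$.

By Lemma \ref{sign}(b), $y>d_1$ implies
$0<Q(y,-\infty,\infty)=\sigma y-1/n$, so $d_\infty\ge d_1>0$. Suppose that
$d=d_\infty$ is finite. Then $Q(y,d_{k-1},\ell_k)>0$ for all $y>d$ and all $k$,
so $Q(d,d,\ell_\infty)\ge0$ by continuity. But $\sigma t\le1/2$ on the range of
integration. With $q=\Phi(d-\ell_\infty)<1$, this gives
\[
Q(d,d,\ell_\infty)\le\Big(\frac12-\frac1n\Big)(1-q)-\frac b2(1-q^2)
\le\Big(\frac12-\frac1n-\frac b2\Big)(1-q)=-\frac{1-q}{2n}<0,
\]
a contradiction.

\medskip
Steps 2 and 3 prove (iii). Intersecting the sets of Lemma \ref{rounds} over $k$,
and using $d_\infty=\infty$, gives (i). If $\sigma>b\kappa$, then
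$c_\infty=-\infty$ and, by \eqref{lead}, $\ell_\infty=0$, so each type has
exactly one rationalizable strategy. If $\sigma\le b\kappa$, then $c_\infty$ is
finite, and followers with $y\le c_\infty$ can rationalize both actions after
$\E$. This proves (ii). \qed

\section*{Appendix B: Arbitrary Conjectures}

\subsection*{Proof of Proposition \ref{ext}}

\noindent\underline{Step 1: the rounds.}
In the proof of Lemma \ref{rounds}, only the choice of conjecture changes. In
round $k$, a conjecture must equal $0$ for $t\le0$ and $1$ for $t>\ell_k$, and
it is free in between. To justify $\N$ after $\E$, it is best to assign to $\E$
exactly those free states in which effort has a negative payoff. To justify
$\E$ after $\N$, it is best to assign to $\N$ exactly those in which effort has
a positive payoff. So $P$ and $Q$ are replaced by
\begin{align*}
\widetilde P(y,c)&=\int_0^\infty g_c(t)\phi(y-t)\dd t,\qquad
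g_c=\begin{cases}\min\{u_c,0\}&\text{where }v_c\le0,\\
u_c&\text{where }v_c>0,\end{cases}\\
\widetilde Q(y,d,z)&=\int_{-\infty}^0\Big[u_d(t)-\frac1n\Big]\phi(y-t)\dd t
+\int_0^z\Big[u_d(t)-\frac1n\Big]^+\phi(y-t)\dd t.
\end{align*}
Since $v_c\le u_c$, we have $v_c\le g_c\le u_c$. Lemma \ref{sign}(a) applies to
$\widetilde P$ with $r=\ell(c)$ and to $\widetilde Q$ with $r=0$. Both
functions are jointly continuous in their arguments and $\sigma$, by dominated
convergence and because $v_c$ has a single zero.

The value $g_c(t)$ is a nondecreasing function of $u_c(t)$ and $v_c(t)$. Hence
$\widetilde P$ is nonincreasing in $c$ and, since it involves only $t>0$,
nondecreasing in $\sigma$. The function $\widetilde Q$ is strictly decreasing
in $d$ and nondecreasing in $z$. Lemma \ref{rounds} therefore holds with
$\widetilde P$ and $\widetilde Q$ in \eqref{rec}. From now on, $\ell_k$, $c_k$
and $d_k$ denote these new sequences.

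\medskip
\noindent\underline{Step 2: the rationalizable sets.}
Intersecting over $k$ gives the form in Proposition \ref{main}(i), provided
that the type $d=d_\infty$, if finite, may choose $\E$ after $\N$. We must
therefore show that $d_k<d$ for all $k$. As before, continuity gives
$\widetilde Q(d,d,\ell_\infty)\ge0$. If $d_{k-1}<d$, then
$\widetilde Q(d,d_{k-1},\ell_k)>\widetilde Q(d,d,\ell_\infty)\ge0$, so $d_k<d$.
The claim follows by induction from $d_0=-\infty$.

\medskip
\noindent\underline{Step 3: the critical level.}
From $g_c\ge v_c$ we get $\widetilde P(y,\infty)\ge\sigma y-1$. Step 2 of the
previous proof then shows that $c_\infty=\max\{c\in\RR:\widetilde P(c,c)\le0\}$.

For finite $c$, we have $\ell(c)>0$ and $u_c(\ell(c))>0$, so $g_c<u_c$ on an
interval just below $\ell(c)$. Integrating $v_c\le g_c\le u_c$ as in
\eqref{diag} gives
\begin{equation}\label{sand}
m(c)\,[\sigma-H(c)]\le\widetilde P(c,c)<m(c)\,[\sigma-bH(c)].
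\end{equation}
Consider the closed set
$K=\{(\sigma,c)\in\RR^2:\sigma\ge b\kappa,\ \widetilde P(c,c)\le0\}$. By
\eqref{sand}, $b\kappa\le\sigma\le H(c)$ on $K$, so $K$ is compact. If $c$
maximizes $H$, then $\widetilde P(c,c)<0$ at $\sigma=b\kappa$, and hence also
at slightly larger $\sigma$. The largest first coordinate $\widetilde\sigma$ of
a point of $K$ thus lies in $(b\kappa,\kappa]$. Since $\widetilde P$ is
nondecreasing in $\sigma$, the limit $c_\infty$ is finite if and only if
$\sigma\le\widetilde\sigma$.

If $c_\infty$ is finite, followers with $y\le c_\infty$ can rationalize both
actions after $\E$. If $c_\infty=-\infty$, then $\ell_\infty=0$ by
\eqref{lead}. Once $\sigma\ell_k\le1/n$, the second integral in
$\widetilde Q(y,d_{k-1},\ell_k)$ vanishes and the first is negative, so
$d_k=\infty$. The bounds are then $(0,-\infty,\infty)$, and the rationalizable
profile is unique. \qed

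\end{document}
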